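# Optimal PAC Learning of Description Logic Concepts by Bounded Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded fitting learns a description logic concept by searching for a smallest concept that fits the examples. Ten Cate, Funk, Jung, and Lutz proved that it is a PAC learning algorithm, with a sample size that grows with the signature. We show that a simple renaming of the output makes the sample size bounded independently of the signature, for every ontology-mediated query language. For $\mathcal{EL}$ and $\mathcal{ELU}$, we prove that the resulting algorithm is optimal among all learning algorithms, up to a constant factor and simultaneously in all parameters, unless the target is superexponentially larger than the examples. In contrast, algorithms that return most specific, most general, or minimum depth fittings are essentially as bad as a fitting algorithm can be, already for very small targets.

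## 1 Introduction

Description logic (DL) concepts serve as queries to knowledge bases and as components of ontologies, and it is often easier to label examples than to write the intended concept. Labeling also takes effort, so one wants to know how many examples are needed. Ten Cate et al. [2023a] studied this question for *bounded fitting*, which tries the size bounds $1,2,3,\dots$ until a fitting concept is found. Their main theorem states that, for targets of size $s$ over $\sigma$ symbols, bounded fitting reaches error $\epsilon$ with confidence $1-\delta$ from
$$O\Big(\frac1\epsilon\cdot\log\frac1\epsilon\cdot\log\frac1\delta\cdot s\log\sigma\Big)$$
examples. The cardinality version of Occam's razor [Blumer et al., 1987] sharpens this to
$$O\Big(\frac{s\log\sigma+\log(1/\delta)}{\epsilon}\Big).\tag{1}$$
To our knowledge, (1) is the best known guarantee for bounded fitting. It grows without bound with the signature, even if each example mentions only a few symbols.

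In this paper, we improve on (1) and determine the optimal sample size. Let $n$ bound the number of assertions in one example and $s_O$ the size of the ontology. We add to bounded fitting a final step, called *masking*, which only renames symbols of the returned query. For every ontology-mediated query language, this gives sample size
$$O\Big(\frac{s\log\min\{\sigma,\;s+n+s_O\}+\log(1/\delta)}{\epsilon}\Big).\tag{2}$$
The bound is never worse than (1), and it stays bounded as $\sigma\to\infty$. For $\mathcal{EL}$-concepts under $\mathcal{ELH}^r$-ontologies, the setting of the SPELL system of ten Cate et al., we obtain the stronger bound
$$O\Big(\frac{s\log\min\{\sigma,\;n+s_O\}+\log(1/\delta)}{\epsilon}\Big).\tag{3}$$
Both bounds fail without masking.

Our second contribution consists of matching lower bounds. There is a constant $c>0$ such that, for all $s\le n^{cn}$, no learning algorithm beats (3) for $\mathcal{EL}$, and none beats (2) for its extension $\mathcal{ELU}$ with disjunction, by more than a constant factor. For larger targets, the sample size for $\mathcal{EL}$ eventually stops growing with $s$. We determine the value at which it stops up to a constant in the exponent.

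Finally, we revisit algorithms that return most specific, most general, or minimum depth fittings, which ten Cate et al. showed not to be sample-efficient. We prove that they need $n^{\Theta(n)}/\epsilon$ examples over a fixed signature, already for targets of size $O(\log^* n)$. The appendix contains all proofs omitted from the main text.

**Related Work.** Bounded fitting has been extended to $\mathcal{ALC}$ and more expressive DLs, again with guarantees derived from Occam algorithms [Funk et al., 2025; 2026]. The second of these papers bounds a VC-dimension by counting the data values visible in a set of examples. Counting symbols in the same way would give a signature-independent bound in our setting. However, the bound of Blumer et al. [1989] then costs an extra factor $\log(1/\epsilon)$, and the optimal learner of Hanneke [2016] returns a majority vote rather than a smallest fitting concept.

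Our upper bounds combine two known ideas. That a misclassified sparse example exposes a relevant attribute comes from the infinite attribute model [Blum, 1992; Blum et al., 1995]. That mistake-driven procedures generalize without a logarithmic loss is due to Bousquet et al. [2020].

Lower bounds on the VC-dimension are known for short conjunctions over many attributes [Littlestone, 1988] and for path queries [ten Cate et al., 2024]. Our lower bounds use relativized dualities in the spirit of [ten Cate et al., 2023a; 2023b] and, for $\mathcal{ELU}$, a decomposition of Lupanov [1956].

## 2 Preliminaries

**Concepts, Ontologies, Queries.** There are countably infinite sets of concept names and role names, together called *symbols*. We fix an enumeration of all symbols. *$\mathcal{EL}$-concepts* are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$, and *$\mathcal{ELU}$-concepts* may also use $C\sqcup D$. Viewed as queries, they are called *ELQs* and *ELUQs*. The *depth* of a concept is the nesting depth of $\exists$. An *$\mathcal{EL}$-ontology* is a finite set of inclusions between $\mathcal{EL}$-concepts. An *$\mathcal{ELH}^r$-ontology* may also contain role inclusions $r\sqsubseteq r'$ and range assertions $\mathsf{ran}(r)\sqsubseteq C$.

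A *database* $\mathcal D$ is a finite set of assertions $A(a)$ and $r(a,b)$. An *example* is a pair $e=(\mathcal D,a)$ with $a$ an individual of $\mathcal D$. With an ontology $\mathcal O$ understood, $e\models q$ means that $a$ satisfies $q$ in all models of $\mathcal D$ and $\mathcal O$. We write $q\sqsubseteq q'$ for containment under the empty ontology, and $\mathsf{sig}(\cdot)$ for the set of symbols in an object.

Queries and ontologies are words over the symbols and a fixed set of $\beta$ further letters, and their *size* $\|\cdot\|$ is their length. Thus the ELQs of size 1 are $\top$ and the concept names. Examples are measured by their number of assertions. Logarithms are binary and $[k]=\{1,\dots,k\}$.

An *ontology-mediated query (OMQ) language* $(\mathcal L,\mathcal Q)$ consists of an ontology language and a query language. A *renaming* is a permutation of the symbols that preserves their sort. We assume that query evaluation is decidable and that names have no built-in meaning. The latter means that $\mathcal Q$ is closed under renamings, and that
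$$e\models q\quad\text{iff}\quad e\models\pi q\tag{4}$$
whenever $e=(\mathcal D,a)$ and the renaming $\pi$ fixes each symbol in $\mathsf{sig}(\mathcal D)\cup\mathsf{sig}(\mathcal O)$. A subset $\Gamma$ of this set is a *support* of $e$ if (4) holds for all $q$ and all renamings that fix each symbol in $\Gamma$.

**Fitting.** A *sample* $E$ is a list of examples labeled positive or negative. A query *fits* $E$ if it is satisfied by all positive and no negative examples. A *fitting algorithm* returns a fitting query whenever one exists. A fitting $q$ is *most specific* if $q\sqsubseteq q'$ for all fittings $q'$, and *most general* if $q'\sqsubseteq q$ for all fittings $q'$. A *bounded fitting algorithm* searches for a fitting of size at most $1,2,3,\dots$ and returns the first one found. Its output therefore has minimum size.

**PAC Learning.** A *learning instance* consists of a signature $\Sigma$ with $|\Sigma|\le\sigma$ and the following objects over $\Sigma$:

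- an ontology $\mathcal O$ with $\|\mathcal O\|\le s_O$;
- a target query $q_T$ with $\|q_T\|\le s$;
- a distribution $P$ on examples with at most $n$ assertions.

We take $s,n,\sigma\ge2$ and put
$$\kappa=\min\{\sigma,\;n+s_O\}.$$
Every example then has a support of size at most $\kappa$.

The *error* of a hypothesis is the probability under $P$ that it disagrees with $q_T$. An algorithm is a *PAC learning algorithm with sample size* $m=m(\epsilon,\delta,s,n,\sigma,s_O)$ if the following holds on every instance. Given $\mathcal O$ and at least $m$ independent examples from $P$, labeled by $q_T$, it returns with probability at least $1-\delta$ a hypothesis of error at most $\epsilon$.

The counting argument behind (1), like that of ten Cate et al. [2023a], presupposes that the returned query is over $\Sigma$. We adopt the weaker convention that bounded fitting returns queries with at most $\sigma$ distinct symbols. It is used only for the entry $\sigma$ of the minimum in Theorem 1.

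A set of queries *shatters* a set $S$ of examples if every labeling of $S$ is fitted by one of the queries.

## 3 Masked Bounded Fitting and Generalization

A smallest fitting may contain symbols for which the sample gives no reason. Masking first replaces all symbols by unseen ones, and then restores a symbol only when an example demands it.

**Definition 1.** Let $q$ fit $E$ w.r.t. $\mathcal O$ and have the symbols $X_1,\dots,X_t$. Choose distinct symbols $Z_1,\dots,Z_t$ of the same sorts that come later in the enumeration than all symbols in $\mathcal O$, $E$, and $q$. For $I\subseteq[t]$, obtain $q_I$ from $q$ by replacing $X_i$ with $Z_i$ for all $i\notin I$. The procedure $\mathsf{Mask}(q)$ starts with $I=\emptyset$ and repeats the following until $q_I$ fits $E$:

1. let $e$ be the first example in $E$ that $q_I$ misclassifies;
2. add to $I$ the least $i$ such that $q_{I\cup[i]}$ classifies $e$ correctly.

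It then returns $q_I$. A *masked bounded fitting algorithm* is a bounded fitting algorithm followed by $\mathsf{Mask}$.

The index in Step 2 exists because $q_{[t]}=q$, and by minimality it is not yet in $I$. So there are at most $t$ iterations, and they only evaluate queries. In particular, no further SAT calls are needed. The output fits $E$ and has the same size as $q$, so a masked bounded fitting algorithm is itself a bounded fitting algorithm.

**Example 1.** Let $\mathcal O=\emptyset$ and $q_T=A_{K+1}$, and let $P$ be uniform on the examples $(\{A_i(a)\},a)$ with $i\in[K]$. Bounded fitting may return $A_i$ for the least unseen $i$. Its error is then $1/K$ until all $K$ examples have been drawn, which by the coupon collector bound takes $\Omega(K\log K)$ draws. For $\epsilon=1/(2K)$, this is $\Omega(\frac1\epsilon\log\frac1\epsilon)$, although the target and the examples have size 1.

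Masking removes this effect. Our main result is the following.

**Theorem 1.** *For every OMQ language, every masked bounded fitting algorithm is a PAC learning algorithm with sample size*
$$O\Big(\frac{s\log\min\{\sigma,\;s+n+s_O\}+\log(1/\delta)}{\epsilon}\Big).$$

The proof uses no property of the semantics other than (4). It thus also covers $\mathcal{ALC}$ under the closed world semantics of Funk et al. [2025]. For ELQs, the bound can be improved further.

**Theorem 2.** *Every masked bounded fitting algorithm for $(\mathcal{ELH}^r,\mathrm{ELQ})$ is a PAC learning algorithm with sample size*
$$O\Big(\frac{\min\{s\log\kappa,\;(n\kappa)^{O(n)}\}+\log(1/\delta)}{\epsilon}\Big).$$
*On instances where positive examples have probability at least $\epsilon$, this also holds without masking.*

We prove Theorem 1 here and Theorem 2 in Appendix A. Fix a learning instance and let $E$ be a random sample of length $m$.

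A *rule* $h$ maps finite sequences of examples to hypotheses. Its *run* on $E$ starts with the empty sequence $\tau$. As long as $h(\tau)$ misclassifies an example in $E$, the first such example is appended to $\tau$. If the run ends, then $h(\tau)$ is its *result*. The next lemma is a version of the stable compression bound of Bousquet et al. [2020].

**Lemma 1.** *For every rule and every $t\ge1$, the probability that the run ends after at most $t$ steps with a result of error greater than $\epsilon$ is at most $11^t\exp(-\epsilon m/2)$.*

Call an example *late* if it contains a symbol that comes after all symbols in $E$.

**Lemma 2.** *With probability at least $1-\exp(-\epsilon m)$, the late examples have total probability at most $\epsilon$.*

These lemmas yield a form of Occam's razor in which the signature does not appear.

**Proposition 1.** *Let $1\le t\le s$, and assume that every example of positive probability has a support of size at most $w$. There is a constant $C$, depending only on $\beta$, such that if*
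$$m\ge \frac{C}{\epsilon}\Big(s\log(t+1)+t\log(w+1)+\log\frac1\delta\Big),$$
*then the following holds with probability at least $1-\delta$. For every query $q$ that fits $E$ and has size at most $s$ and at most $t$ symbols, $\mathsf{Mask}(q)$ has error at most $\epsilon$.*

*Proof.* We show that every execution of $\mathsf{Mask}$ is mirrored by the run of a rule from a small set that does not depend on $E$.

For each example $e$ of positive probability, fix an ordered support $\Gamma(e)\subseteq\Sigma$ of size at most $w$. Also fix $t$ concept names and $t$ role names outside $\Sigma$, called *reserved*. An *advice* $\alpha$ consists of

- a query $p$ of size at most $s$ over the reserved names, and
- a list $(R_1,j_1),\dots,(R_k,j_k)$ with $k\le t$, each $R_\nu$ reserved, and each $j_\nu\in[w]$.

There are at most $(2t+\beta+1)^s(2tw+1)^t$ choices of $\alpha$. The rule $h_\alpha$ maps a sequence $e_1,\dots,e_l$ to the query obtained from $p$ by replacing $R_\nu$ with the $j_\nu$-th element of $\Gamma(e_\nu)$, for all $\nu\le l$. If this does not define a query, the rule returns $p$.

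Consider any $E$, any $q$ as in the statement, and the execution of $\mathsf{Mask}(q)$.

*Claim.* If $i$ is added to $I$ because of the example $e$, then $X_i\in\Gamma(e)$.

Indeed, $q_{I\cup[i-1]}$ and $q_{I\cup[i]}$ disagree on $e$, and the transposition of $X_i$ and $Z_i$ maps one to the other. This transposition must therefore move an element of $\Gamma(e)$. As $Z_i$ occurs in neither $e$ nor $\mathcal O$, the claim follows.

Choose distinct reserved names $Z_i^*$ of the same sorts as the $X_i$. Define $q_I^*$ like $q_I$, with $Z_i^*$ in place of $Z_i$. If $I$ arises during the execution, the claim gives $X_i\in\Sigma$ for all $i\in I$. For such $I$,
$$q_I\text{ and }q_I^*\text{ agree on all examples over }\Sigma\text{ that are not late.}\tag{5}$$
To see this, let $(\mathcal D,a)$ be such an example. The finite set $\mathsf{sig}(\mathcal D)\cup\mathsf{sig}(\mathcal O)\cup\{X_i\mid i\in I\}$ contains no $Z_j$ and no $Z_j^*$. So some renaming fixes it pointwise and maps every $Z_j$ to $Z_j^*$, and (4) applies.

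Now form an advice $\alpha$ with $p=q_\emptyset^*$. If the $\nu$-th iteration of $\mathsf{Mask}$ selects $e$ and $i$, put $R_\nu=Z_i^*$ and let $j_\nu$ be the position of $X_i$ in $\Gamma(e)$. No example in $E$ is late. By (5) and induction, the run of $h_\alpha$ selects the same examples as $\mathsf{Mask}$, and it holds $q_I^*$ whenever $\mathsf{Mask}$ holds $q_I$. It thus ends after at most $t$ steps, and its result agrees with $\mathsf{Mask}(q)$ except on late examples.

Apply Lemma 1 to all rules $h_\alpha$, and apply Lemma 2, both with $\epsilon/2$ in place of $\epsilon$. Outside an event of probability at most
$$(2t+\beta+1)^s\,(2tw+1)^t\,11^t\exp(-\epsilon m/4)+\exp(-\epsilon m/2),$$
all results reached within $t$ steps have error at most $\epsilon/2$, and the late examples have probability at most $\epsilon/2$. In that case every $\mathsf{Mask}(q)$ has error at most $\epsilon$. Since $t\le s$, the displayed probability is at most $\delta$ when $C$ is large enough. ∎

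To obtain Theorem 1, note that $q_T$ fits $E$, so bounded fitting returns a query of size at most $s$. Apply Proposition 1 with $t=\min\{s,\sigma\}$ and $w=\kappa$. Both numbers are at most $\min\{\sigma,s+n+s_O\}$.

## 4 Optimality

We next show that these bounds cannot be improved. The lower bounds apply to all learning algorithms, including randomized ones and those whose hypotheses are not queries.

**Theorem 3.** *There are constants $c,c_0>0$ such that the following holds for all $s,n,\sigma\ge c_0$, $s_O\ge0$, $\epsilon\le1/8$, and $\delta\le1/100$.*

1. *Every PAC learning algorithm for $(\mathcal{EL},\mathrm{ELQ})$ has sample size at least*
$$\frac c\epsilon\Big(\min\{s\log\kappa,\;(n\kappa)^{cn}\}+\log\frac1\delta\Big).$$
2. *If $s\le n^{cn}$, then every PAC learning algorithm for $(\mathcal{EL},\mathrm{ELUQ})$ has sample size at least*
$$\frac c\epsilon\Big(s\log\min\{\sigma,\;s+n+s_O\}+\log\frac1\delta\Big).$$

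Point 2 matches Theorem 1. Point 1 matches Theorem 2 up to the constant in the exponent. That constant plays no role for $s\le n^{cn}$, since then $(n\kappa)^{cn}\ge s\kappa$, taking $c_0\ge1/c$.

**Corollary 1.** *For parameters as in Theorem 3 with $s\le n^{cn}$, the optimal sample size for $(\mathcal{ELH}^r,\mathrm{ELQ})$ is*
$$\Theta\Big(\frac{s\log\min\{\sigma,\;n+s_O\}+\log(1/\delta)}{\epsilon}\Big),$$
*and every masked bounded fitting algorithm attains it.*

The proof of Theorem 3 needs many small examples, each of which can be excluded individually by an ELQ. We obtain them from nested sets. Fix concept names $A_1,\dots,A_k$ and a role name $r$. The *codes* of level 0 are the elements of $[k]$. A code of level $\ell+1$ is a non-empty set of codes of level $\ell$. Each code $u$ has an ELQ $p_u$ and an example $e_u=(\mathcal D_u,b_u)$:
$$
\begin{aligned}
p_i&=A_i, & \mathcal D_i&=\{A_j(b_i)\mid j\in[k],\ j\ne i\} &&\text{at level }0,\\
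p_u&=\exists r.\mathop{\sqcap}_{x\in u}p_x, & \mathcal D_u&=\bigcup_{x\in u}\big(\mathcal D_x\cup\{r(b_u,b_x)\}\big)&&\text{at higher levels.}
\end{aligned}
$$
The union is not disjoint, and this sharing keeps the examples small. A set $U$ of codes of one level is *separated* if, for all $u,v\in U$ and under the empty ontology,
$$e_v\models p_u\quad\text{iff}\quad u\ne v.$$
Let $T_0=A_1\sqcap\dots\sqcap A_k$ and $T_{\ell+1}=\exists r.T_\ell$.

**Lemma 3.**

1. *The set $[k]$ is separated. If $U$ is separated and $1\le j\le|U|$, then so is the set of all $j$-element subsets of $U$.*
2. *Let $u$ have level $\ell$. Then $T_\ell\sqsubseteq p_u$, and every ELQ $q$ with $T_\ell\sqsubseteq q$ and $e_u\not\models q$ satisfies $q\sqsubseteq p_u$.*

**Lemma 4.** *For $k=4$ and all sufficiently large $n$, there is a separated set $U$ of level $\ell$ with $2\le\ell=O(\log^*n)$ and $|U|\ge n^{\Omega(n)}$ such that $|\mathcal D_u|\le n/2$ and $\|p_u\|\le2^{\lfloor n/10\rfloor}$ for all $u\in U$.*

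In Appendix C, we use codes as addresses. A query stores a table of bits at each address, and an example reads a single bit.

## 5 Extremal Fittings

Over a fixed signature, there are only $n^{O(n)}$ examples with at most $n$ assertions, up to isomorphism. Queries thus define at most $2^{n^{O(n)}}$ different classifications. By [Blumer et al., 1987], *every* fitting algorithm therefore has sample size $(n^{O(n)}+\log(1/\delta))/\epsilon$. For the three kinds of algorithms considered by ten Cate et al. [2023a], this trivial bound is tight up to the constant in the exponent.

**Theorem 4.** *Let $\mathfrak A$ be a fitting algorithm for ELQs with one of the following properties:*

1. *it returns a most specific fitting whenever there is one;*
2. *it returns a most general fitting whenever there is one;*
3. *it returns a fitting of minimum depth whenever there is a fitting.*

*For $\epsilon\le1/32$, $\delta<1/4$, and sufficiently large $n$, the sample size of $\mathfrak A$ is at least $n^{\Omega(n)}/\epsilon$. This holds already for the empty ontology, five symbols, and targets of size $O(\log^*n)$.*

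The proofs in [ten Cate et al., 2023a] use at most $2^{O(n)}$ different examples, and in Cases 2 and 3 they give bounds that are exponential in the target size. In terms of the target size, the bound of Theorem 4 is a tower of exponentials of linear height.

## 6 Conclusion and Future Work

With masking, bounded fitting generalizes from a number of examples that is bounded independently of the signature. For $\mathcal{EL}$ and $\mathcal{ELU}$, this number is optimal for all targets of size up to $n^{cn}$. For larger targets, the constant in the exponent remains open. Our lower bounds concern the worst ontology of a given size, and it would be interesting to determine the optimal sample size for each fixed ontology. Another question is whether masking has a counterpart for samples with erroneous labels.

## A Proof of Lemmas 1 and 2 and Theorem 2

*Proof of Lemma 1.* We follow the argument of Bousquet et al. [2020]. Partition the positions of $E$ into $2t$ blocks, each of size at least $\lfloor m/(2t)\rfloor$. If the run ends after at most $t$ steps, then all selected positions lie in some $t$ blocks. The run on the subsequence formed by these blocks selects the same examples and has the same result. This result is correct on the other blocks, which contain at least $m/2-t$ examples.

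For a fixed choice of $t$ blocks, the run on them is independent of the other examples. If its result has error greater than $\epsilon$, then it is correct on all other examples with probability at most $\exp(-\epsilon(m/2-t))\le\exp(t-\epsilon m/2)$. There are at most $4^t$ choices, and $4\exp(1)<11$. ∎

*Proof of Lemma 2.* Let the *rank* of an example be the largest position in the enumeration of one of its symbols. Let $\rho$ be maximal with $P(\text{rank}\ge\rho)>\epsilon$. With probability at least $1-(1-\epsilon)^m$, the sample contains an example of rank at least $\rho$. All late examples then have rank at least $\rho+1$, and hence total probability at most $\epsilon$. ∎

*Proof of Theorem 2.* For $e=(\mathcal D,a)$, put $\Gamma(e)=\mathsf{sig}(\mathcal D)\cup\mathsf{sig}(\mathcal O)$, so that $|\Gamma(e)|\le\kappa$. For every ELQ $q$,
$$e\models q\quad\text{implies}\quad\mathsf{sig}(q)\subseteq\Gamma(e).\tag{6}$$
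Indeed, on the individuals of $\mathcal D$, interpret the symbols in $\Gamma(e)$ as full relations and all others as empty. This is a model of $\mathcal D$ and $\mathcal O$ in which every ELQ with a symbol outside $\Gamma(e)$ has empty extension.

Let $H(e)$ be the set of classifications of examples with at most $n$ assertions that are defined by ELQs over $\Gamma(e)$ of size at most $s$. Counting words gives $|H(e)|\le(\kappa+\beta+1)^s$.

For a second bound, note that assertions with symbols outside $\Gamma(e)$ do not affect the answers to these ELQs, as such symbols occur in neither the query nor $\mathcal O$. An example has at most $2n$ individuals. After deleting these assertions and keeping the individuals, at most $M=2n(4n^2\kappa+1)^n=(n\kappa)^{O(n)}$ isomorphism types of examples remain. Hence $|H(e)|\le2^d$, where
$$d=\min\{s\log(\kappa+\beta+1),\;M\}.$$

Order each $H(e)$. For each positive integer $j\le2^d$, let the rule $h_j$ map the one-element sequence $e$ to the $j$-th element of $H(e)$, if that exists. In all other cases, $h_j$ returns the hypothesis that rejects everything. Let $q$ be the output of masked bounded fitting. There are two cases.

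- *The sample has a positive example.* Let $e$ be the first one. By (6), $q$ defines an element of $H(e)$, say the $j$-th. The run of $h_j$ selects $e$ and ends with this element.
- *The sample has no positive example.* Then $\top$ does not fit, while by (6) any unused concept name does. So bounded fitting returns a concept name, and $q=Z_1$. The run of $h_1$ ends at once. By (6), its result agrees with $q$ except on late examples.

By Lemmas 1 and 2, the error of $q$ exceeds $\epsilon$ with probability at most $11\cdot2^d\exp(-\epsilon m/4)+\exp(-\epsilon m/2)$. This gives the stated sample size.

Masking was used only in the second case. If positive examples have probability at least $\epsilon$, that case occurs with probability at most $\exp(-\epsilon m)$. ∎

## B Proof of Lemmas 3 and 4

*Proof of Lemma 3.* For $y\in v$, the part of $\mathcal D_v$ reachable from $b_y$ is $\mathcal D_y$. Thus $e_v\models\exists r.q$ iff $e_y\models q$ for some $y\in v$.

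For Point 1, the set $[k]$ is separated by definition. Let $u,v$ be $j$-element subsets of a separated set. Then $e_v\models p_u$ iff some $y\in v$ has $e_y\models p_x$ for all $x\in u$. This holds iff $v\not\subseteq u$, which is equivalent to $u\ne v$.

Point 2 is by induction on $\ell$, where $T_\ell\sqsubseteq p_u$ is immediate. Suppose that $T_\ell\sqsubseteq q$ and $e_u\not\models q$. If $\ell=0$, then $q$ is a conjunction of $\top$ and names from $A_1,\dots,A_k$, and $A_u$ must be a conjunct. If $\ell>0$, then every conjunct of $q$ other than $\top$ has the form $\exists r.q'$ with $T_{\ell-1}\sqsubseteq q'$. One of these conjuncts fails at $e_u$, so $e_x\not\models q'$ for all $x\in u$. By induction, $q'\sqsubseteq p_x$ for all $x\in u$. Hence $q\sqsubseteq\exists r.q'\sqsubseteq p_u$. ∎

*Proof of Lemma 4.* Let $U_0=[4]$, and let $U_{i+1}$ consist of the subsets of $U_i$ with $\lfloor|U_i|/2\rfloor$ elements. The cardinalities are $4,6,20,\dots$ and satisfy $|U_{i+1}|\ge2^{|U_i|/2}$. Put $g=\lfloor(n/12)^{1/3}\rfloor$ and let $j$ be least with $|U_j|\ge g$. Then $j=O(\log^*n)$.

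Choose $V\subseteq U_j$ with $|V|=g$. Let $W$ consist of the 4-element subsets of $V$, and let $U$ consist of the $g^3$-element subsets of $W$. Subsets of separated sets are separated, so $U$ is separated by Lemma 3. It has level $j+2$. Since $|W|\ge(g/4)^4$,
$$|U|=\binom{|W|}{g^3}\ge(g/256)^{g^3}=n^{\Omega(n)}.$$

Let $u\in U$. The individuals of $\mathcal D_u$ of level at most $j$ come from $V\cup U_0\cup\dots\cup U_{j-1}$, so there are at most $(j+1)g$ of them. Each is the first argument of fewer than $g$ assertions. For large $n$, they thus contribute at most $g^3$ assertions. The two top levels contribute $4g^3+g^3$ assertions. Hence $|\mathcal D_u|\le6g^3\le n/2$.

Finally, $p_u$ is a tree of depth $j+2$ and branching at most $n$. Its size is therefore $n^{O(\log^*n)}$, which is at most $2^{\lfloor n/10\rfloor}$ for large $n$. ∎

## C Proof of Theorem 3

We use the following result [Ehrenfeucht et al., 1989; Blumer et al., 1989]. If the possible targets shatter a set of $d\ge2$ examples, $\epsilon\le1/8$, and $\delta\le1/100$, then every PAC learning algorithm, with arbitrary hypotheses, needs $\Omega((d+\log(1/\delta))/\epsilon)$ examples for some target and some distribution on that set. It thus suffices to construct large shattered sets.

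All ontologies in this section consist of inclusions between concept names. Queries can then be evaluated directly on the database, after closing it under these inclusions. A *label* is a non-empty finite set $Y$ of concept names, which we identify with the example $(\{A(a)\mid A\in Y\},a)$. The next lemma turns a shattered set of labels into a much larger shattered set of examples.

**Lemma 5.** *There is a constant $C$ such that the following holds for all $n\ge160$ and $s\ge2C\lambda$. Suppose that we are given, w.r.t. an ontology as above:*

- *ELQs $p_u$ of the form $\exists r.p'_u$ and examples $e_u=(\mathcal D_u,b_u)$, for $u\in U$, that use only the role name $r$ and satisfy $|\mathcal D_u|\le n/2$, $\|p_u\|\le2^{\lfloor n/10\rfloor}$, and $e_v\models p_u$ iff $u\ne v$;*
- *a set $\Phi$ of role-free ELUQs of size at most $\lambda$ that shatters a non-empty set $\mathcal Y$ of labels;*
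- *a label $Y_\top$ that satisfies all queries in $\Phi$ and all concept names in the $p_u$.*

*Assume that all these labels have at most $n/8$ elements. Then ELUQs of size at most $s$ shatter a set of at least $\min\{|U|,\;s|\mathcal Y|/(2C\lambda)\}$ examples with at most $n$ assertions. Only two further role names are used, and if $\Phi$ consists of ELQs, then ELQs suffice.*

*Proof.* Let $r_0,r_1$ be new role names and put $H=\lfloor n/10\rfloor$. For $f:\{0,1\}^h\to\Phi$, define a query $q_f$ as follows. If $h=0$, it is the only value of $f$. Otherwise,
$$q_f=\exists r_0.q_{f^0}\sqcap\exists r_1.q_{f^1},\qquad\text{where }f^b(x)=f(bx).$$
Choose $C$ such that $\|q_f\|\le C2^h\lambda$, and such that for $h=H$ any conjunction of $t$ queries $\exists r.(p_u\sqcap q_f)$ has size at most $tC2^H\lambda$.

For $x\in\{0,1\}^h$ and $Y\in\mathcal Y$, let the database $\mathcal R_{x,Y}$ consist of

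- $r_{x_i}(a_{i-1},a_i)$ and $r_{1-x_i}(a_{i-1},z)$ for $i\in[h]$;
- $r(z,z)$, $r_0(z,z)$, and $r_1(z,z)$;
- the label $Y$ at $a_h$ and the label $Y_\top$ at $z$.

The individual $z$ satisfies all queries $q_f$ and $p'_u$. So only the branch $x$ of $q_f$ can fail at $a_0$, that is,
$$(\mathcal R_{x,Y},a_0)\models q_f\quad\text{iff}\quad Y\models f(x).\tag{7}$$
For $h\le H$, the database $\mathcal R_{x,Y}$ has at most $n/5+3+n/4$ assertions.

*Case 1: $s<C2^H\lambda$.* Take $h=\lfloor\log(s/(C\lambda))\rfloor$, so that $1\le h<H$ and $\|q_f\|\le s$. The values $f(x)$ can be chosen independently. By (7), the queries $q_f$ therefore shatter the examples $(\mathcal R_{x,Y},a_0)$, of which there are $2^h|\mathcal Y|\ge s|\mathcal Y|/(2C\lambda)$.

*Case 2: $s\ge C2^H\lambda$.* Take $h=H$ and $U'\subseteq U$ with $|U'|=\min\{|U|,\lfloor s/(C2^H\lambda)\rfloor\}$. For any functions $f_u:\{0,1\}^H\to\Phi$, the query
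$$q=\mathop{\sqcap}_{u\in U'}\exists r.(p_u\sqcap q_{f_u})$$
has size at most $s$. For $v\in U'$, let $e_{v,x,Y}$ be the example with a new root $a$ that consists of disjoint copies of $\mathcal D_v$ and $\mathcal R_{x,Y}$ together with
$$r(a,b_v),\quad r(a,a_0),\quad r_0(b_v,z),\quad r_1(b_v,z),\quad r(a_0,z).$$
It has at most $n/2+n/5+n/4+8\le n$ assertions.

The root has the two successors $b_v$ and $a_0$. Through $z$, the individual $b_v$ satisfies every $q_{f_u}$. As $p_u$ uses only the role name $r$, the individual $b_v$ satisfies $p_u$ iff $u\ne v$. Through $z$, the individual $a_0$ satisfies every $p_u$, and (7) still holds at $a_0$.

So all conjuncts of $q$ with $u\ne v$ hold at $a$, and the conjunct for $v$ can only be witnessed by $a_0$. Hence
$$e_{v,x,Y}\models q\quad\text{iff}\quad Y\models f_v(x).$$
These $|U'|\,2^H|\mathcal Y|$ examples are therefore shattered, and their number is at least the claimed minimum. ∎

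*Proof of Point 1.* We apply Lemma 5 with $\Phi=\{A_1,\dots,A_k\}$ and $\lambda=1$, for a power of two $k$. For $j\in[\log k]$, let $J_j$ be the set of all $i\in[k]$ such that the $j$-th bit of $i-1$ is 1. Every subset of $[\log k]$ has the form $\{j\mid i\in J_j\}$ for some $i$. We distinguish two cases.

*Case 1: $\kappa\le n^9$.* Use the empty ontology and the set $U$ from Lemma 4. Here $|U|\ge n^{\Omega(n)}=(n\kappa)^{\Omega(n)}$. Let $k$ be the largest power of two with $k\le\min\{\sigma,n\}/8$. For large $c_0$ we have $k\ge4$. Since $\min\{\sigma,n\}\ge\kappa^{1/9}$, we also have $\log k=\Omega(\log\kappa)$. Let $\mathcal Y$ consist of the labels $\{A_i\mid i\in J_j\}$, and let $Y_\top=\{A_1,\dots,A_k\}$. The construction uses $k+3\le\sigma$ symbols.

*Case 2: $\kappa>n^9$.* Then $s_O\ge\kappa-n\ge\kappa/2$, and we use the ontology to abbreviate labels. Let $k$ be the largest power of two with $k\le\kappa^{1/3}$. Let $J$ range over $[k]$, the sets $[k]\setminus\{i\}$, and the sets $J_j$. For each such $J$, introduce a concept name $B_J$ and the inclusions $B_J\sqsubseteq A_i$ for $i\in J$. For large $c_0$, the ontology has size $O(k^2)\le\kappa/2$, and at most $3k+4\le\sigma$ symbols are used.

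Let $\mathcal Y$ consist of the labels $\{B_{J_j}\}$, and let $Y_\top=\{B_{[k]}\}$. Let $U$ be the set of $\lfloor n/4\rfloor$-element subsets of $[k]$, with
$$p_u=\exists r.\mathop{\sqcap}_{i\in u}A_i,\qquad\mathcal D_u=\{r(b_u,b_i),\;B_{[k]\setminus\{i\}}(b_i)\mid i\in u\}.$$
As in Lemma 3, $e_v\models p_u$ iff $u\ne v$. The size conditions of Lemma 5 hold for large $n$. Moreover, $k/n\ge\kappa^{2/9}/2$, so $|U|\ge(k/n)^{\lfloor n/4\rfloor}=(n\kappa)^{\Omega(n)}$.

In both cases, $\Phi$ shatters $\mathcal Y$ and $|\mathcal Y|=\log k=\Omega(\log\kappa)$. Lemma 5 gives a shattered set of size $\min\{(n\kappa)^{\Omega(n)},\Omega(s\log\kappa)\}$, as required. ∎

*Proof of Point 2.* We have $\min\{\sigma,s+n+s_O\}\le\kappa+\min\{\sigma,s\}$, and every ELQ is an ELUQ. In view of Point 1, it therefore suffices to shatter $\Omega(s\log\min\{\sigma,s\})$ examples.

Use the empty ontology and the set $U$ from Lemma 4. Let $K=\lfloor\gamma\min\{\sigma,s\}\rfloor$ for a small constant $\gamma>0$, and let $L=\lfloor(\log K)/2\rfloor$. Take new concept names $F_1,\dots,F_K$ and $G_1,\dots,G_L$. Let $\mathcal Y$ consist of the $KL$ labels $\{F_i,G_j\}$, and let $Y_\top=\{A_1,\dots,A_4\}$.

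Given $R\subseteq[K]\times[L]$, put $R_i=\{j\mid(i,j)\in R\}$. Following Lupanov [1956], we group equal rows and define
$$\varphi_R=A_1\sqcup\bigsqcup_J\Big(\big(\bigsqcup_{i:\,R_i=J}F_i\big)\sqcap\big(\bigsqcup_{j\in J}G_j\big)\Big),$$
where $J$ ranges over the distinct non-empty sets $R_i$. Then $\{F_i,G_j\}\models\varphi_R$ iff $(i,j)\in R$, and $Y_\top\models\varphi_R$. Each $F_i$ occurs at most once, so $\|\varphi_R\|=O(K+L2^L)=O(K)$.

Let $\Phi$ be the set of all $\varphi_R$, with $\lambda=O(K)$. For small $\gamma$ and large $c_0$, we have $L\ge1$ and $s\ge2C\lambda$, and the construction uses $K+L+7\le\sigma$ symbols. Lemma 5 gives a shattered set of size $\min\{n^{\Omega(n)},\Omega(s\log K)\}$. If $s\le n^{cn}$ and $c$ is small enough, then $s\log K\le s^2\le|U|$, so this size is $\Omega(s\log\min\{\sigma,s\})$. ∎

## D Proof of Theorem 4

Take $U$ and $\ell$ from Lemma 4, and put $N=|U|$ and $\Sigma=\{r,A_1,\dots,A_4\}$. Let $e_*$ be the example that consists of an $r$-path of length $\ell$ from the root, with $A_1,\dots,A_4$ asserted at its end. An ELQ $q$ is satisfied by $e_*$ iff $T_\ell\sqsubseteq q$. In particular, $e_*\models p_u$ for all $u\in U$.

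In each case, the distribution gives probability $1-8\epsilon$ to one positive example, the *anchor*. It also gives probability $8\epsilon/N$ to one example for each code $u\in U$.

Draw $m=\lfloor N/(64\epsilon)\rfloor$ examples. The expected number of draws other than the anchor is at most $N/8$, so by Markov's inequality this number exceeds $N/2$ with probability at most $1/4$. The first draw is the anchor with probability at least $3/4$. Hence the following event $G$ has probability at least $1/2$: the anchor is drawn, and the undrawn codes have total probability at least $4\epsilon$.

Let $q_H$ be the output of $\mathfrak A$. Since $m=n^{\Omega(n)}/\epsilon$, it suffices to show that $q_H$ has error greater than $\epsilon$ with probability at least $1/4$.

*Case 1 (most specific).* Use the target $\top$, the anchor $e_*$, and the examples $e_u$. Assume $G$. Every fitting is satisfied by $e_*$, so it is over $\Sigma$ and has depth at most $\ell$. There are thus finitely many fittings up to equivalence. All examples are positive, so the conjunction of these fittings is a most specific fitting. Hence $q_H$ is most specific. For every undrawn $u$, the query $p_u$ fits. So $q_H\sqsubseteq p_u$, and therefore $e_u\not\models q_H$. The error is at least $4\epsilon$.

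*Case 2 (most general).* Use the same distribution with the target $T_\ell$. Every $e_u$ is negative, since $T_\ell\sqsubseteq p_u$ and $e_u\not\models p_u$. Assume $G$, and let $p$ be the conjunction of the $p_v$ over all drawn codes $v$, where the empty conjunction is $\top$. Then $p$ fits. Every fitting $q$ satisfies $T_\ell\sqsubseteq q$, and so $q\sqsubseteq p$ by Point 2 of Lemma 3. Thus $p$ is a most general fitting, and $q_H$ is equivalent to it. All undrawn $e_u$ satisfy $p$, so the error is at least $4\epsilon$.

*Case 3 (minimum depth).* As in [ten Cate et al., 2023a; Funk et al., 2025], we use pairs of examples that shallow queries cannot distinguish. For an example $e$, obtain $e^+$ by attaching to the root a new $r$-path of length $\ell+1$ without concept assertions. The target is $\exists r.\cdots\exists r.\top$ of depth $\ell+1$. The longest path in $e_u$ has length exactly $\ell$, so $e_u$ is negative and $e_u^+$ is positive.

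The examples $e_u$ and $e_u^+$ satisfy the same ELQs of depth at most $\ell$. Indeed, a conjunct $\exists r.q'$ that is witnessed by the new path contains no symbol other than $r$. If it has depth at most $\ell$, it is also witnessed by a path of length $\ell$ in $e_u$.

Use the anchor $e_*^+$. For each $u$, toss an independent fair coin to decide whether the distribution uses $e_u$ or $e_u^+$. The conjunction of the $p_v$ over all drawn negative examples $e_v$ fits the sample and has depth at most $\ell$. So $q_H$ also has depth at most $\ell$, and it gives $e_u$ and $e_u^+$ the same label.

Condition on a sample in $G$ and on the random choices of $\mathfrak A$. The coins of the undrawn codes are still fair and independent, so $q_H$ errs on each of these codes independently with probability $1/2$. With probability at least $1/2$, it errs on at least half of them and thus has error at least $2\epsilon$. Overall, the error is at least $2\epsilon$ with probability at least $1/4$. By averaging, the same holds for some fixed outcome of the coins. ∎
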